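# How Many Bipartitions Can Link–Attribute Weighting Produce? Tight Worst-Case Bounds for Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hybrid similarity metrics blend links and attributes through a weight $\alpha$, which is usually chosen by search. We determine how many different answers such a search can encounter. Consider $n$ objects, a fixed number $d$ of free weights, and all settings at which degrees are positive and the second eigenvalue is simple. In the worst case, the first bipartition made by the normalized cut algorithm takes $\Theta(n^{2d+2})$ values. For a single weight this is $\Theta(n^4)$, whether the algorithm tries one uniformly placed threshold or every threshold. Splitting the eigenvector by sign gives $\Theta(n^{2d+1})$ instead. The lower bounds hold on every regular link graph of fixed positive degree if the number of binary attributes is unrestricted. They also hold with only $d$ binary attributes if links may carry unrestricted integer weights.

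**Categories and Subject Descriptors:** I.5.3 [Pattern Recognition]: Clustering

**Keywords:** Spectral Clustering, Parameter Selection, Lower Bounds

## 1. INTRODUCTION

Spectral methods cluster a dataset by thresholding an eigenvector of its similarity matrix [12]. Relational data offer at least two kinds of similarity, links and shared attribute values, and the user must decide how to weigh them.

Neville, Adler, and Jensen [11] study the metric that gives weight $\alpha$ to attributes and $1-\alpha$ to links. They find that a well-chosen weight performs well, but that the right value is unknown in practice. They therefore suggest searching over $\alpha$, and report promising results with twenty values. Their work leaves open how large the search space is. The weight is continuous and there are exponentially many bipartitions, but only some bipartitions are ever returned.

We find the worst-case size of this space up to a constant factor. For the metric and algorithm of [11], with the number of attributes unrestricted, it is $\Theta(n^4)$. The bound is attained even when the link graph is a cycle. Each further weight multiplies the count by $\Theta(n^2)$. Consequently, with a black-box measure of cluster quality, $\Theta(n^4)$ evaluations are necessary and sufficient to find the best $\alpha$ in the worst case.

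Two apparent economies do not change the order of growth. The algorithm in [11] tries only about $\log_2 n$ thresholds, but a single midrange threshold already produces $\Omega(n^4)$ bipartitions. Reducing the data to one binary attribute does not help either, if links may be weighted.

## 2. SPECTRAL CLUSTERING WITH TUNABLE WEIGHTS

Let $A$ be the adjacency matrix of the link graph on $n$ nodes. Divide the attributes into $d$ groups, and let $K_k(i,j)$ be the fraction of attributes in group $k$ on which nodes $i$ and $j$ agree. For nonnegative weights summing to one, set
$$W(\alpha)=\alpha_0A+\sum_{k=1}^d\alpha_kK_k .$$
The case $d=1$ is the constant-weight family of [11], which runs from *LinkOnly* to *AttrOnly*.

Let $D$ be the diagonal matrix of row sums of $W$. We call $\alpha$ *admissible* if these sums are positive and the second smallest eigenvalue of $(D-W)x=\lambda Dx$ is simple. Its eigenvector $x$ is then unique up to scale. We count outputs at admissible settings only.

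Fix a nonempty set $\mathcal F\subseteq(0,1)$ that is symmetric about $1/2$. The *NCut rule* forms the candidates
$$S_\tau=\{i: x_i\ge \tau\max_j x_j+(1-\tau)\min_j x_j\},\qquad \tau\in\mathcal F,$$
and returns the bipartition $\{S,S^c\}$ of a candidate minimizing
$$\mathrm{NCut}(S)=\frac{W(S,S^c)}{\mathrm{vol}(S)}+\frac{W(S,S^c)}{\mathrm{vol}(S^c)} .$$
Here $W(S,S^c)$ is the total crossing similarity and $\mathrm{vol}(S)=\sum_{i\in S}D_{ii}$. Taking $\mathcal F=\{j/(m+1):1\le j\le m\}$ gives $m$ uniform thresholds, and $\mathcal F=(0,1)$ gives the full sweep. The *sign rule* instead separates $\{i:x_i>0\}$ from the remaining nodes.

As in the analysis of [11], we consider only the first bipartition. Eigenvectors are computed exactly.

## 3. ALGORITHM ANALYSIS

**Theorem 1.** *Fix $d\ge1$, and let $A,K_1,\dots,K_d$ be any symmetric nonnegative $n\times n$ matrices. Over all admissible $\alpha$, the NCut rule returns $O(n^{2d+2})$ distinct bipartitions and the sign rule returns $O(n^{2d+1})$.*

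Our main result is that neither bound can be improved.

**Theorem 2.** *Fix $d,\Delta\ge1$. There is $c>0$ such that, for all large $n$ and every $\mathcal F$, the NCut rule returns at least $cn^{2d+2}$ distinct bipartitions at admissible settings on data of each of the following kinds:*

*(a) any prescribed simple $\Delta$-regular link graph on $n$ nodes, with $d$ suitable finite groups of binary attributes;*

*(b) $d$ suitable binary attributes, one per group, with a suitable link graph having positive integer weights.*

*The same holds for the sign rule with $cn^{2d+1}$ in place of $cn^{2d+2}$.*

Suppose a search procedure knows the data but can learn the score of a bipartition only by querying it. The score might, for example, come from a downstream classifier that the procedure cannot inspect.

**Corollary.** *For fixed $d$, with data as in Theorem 2 and arbitrary scores, finding an admissible setting whose NCut output has the highest score takes $\Theta(n^{2d+2})$ queries in the worst case. This includes randomized procedures that succeed with probability $1/2$.*

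For the upper bound, query each output once. For the lower bound, give score one to a uniformly random output from Theorem 2 and score zero to all others. With $P$ outputs and $Q$ queries, the success probability is at most $(Q+1)/P$.

For $d=1$, the exponent has three sources. A linear function of the eigenvector can oscillate on the order of $n^2$ times. During each oscillation, the threshold can cross a group of nodes on the order of $n$ times. Each crossing splits that group in on the order of $n$ ways. The next section arranges for all three effects to occur together without repeating a bipartition. The proofs are in the appendix.

## 4. WORST-CASE DATA

Throughout, $r$ is a large integer. It will be a small constant multiple of $n$.

### 4.1 Eigenvector Motion

We first work with arbitrary symmetric matrices.

**Lemma 1.** *Let $p=r+(d+1)(r+1)$. There are symmetric $p\times p$ matrices $M_0,\dots,M_d$, a unit vector $y^*$, vectors $g,\phi_1,\dots,\phi_{2dr}$, and $r^{2d}$ paths in $(0,\infty)^d$ with the following properties.*

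1. *On every path, $M(t)=M_0+\sum_kt_kM_k$ has a simple largest eigenvalue, with a unit eigenvector $y(t)$ satisfying $\|y(t)-y^*\|\le1/r$.*
2. *On every path, $s=\langle g,y\rangle/\langle y^*,y\rangle$ takes all values in $[0,r]$.*
3. *The signs of the numbers $\langle\phi_j,y\rangle$ are nonzero and constant on each path. Different paths have different sign vectors.*

### 4.2 Threshold Motion

Each *working node* is described by a vector $\ell\in\mathbb R^p$, and its eigenvector entry will be close to $\langle\ell,y\rangle$. Put $h=\langle y^*,y\rangle$, and call $\langle\ell,y\rangle/h$ the node's *position*. For example, position $a+bs$ corresponds to $\ell=ay^*+bg$.

Choose $\tau\in\mathcal F$ with $\tau\ge1/2$, and let $\mu=4\tau-1\in[1,3)$. Define
$$q_j(s)=2js-j^2,\qquad c_a(s)=(-1)^a(2a+1-2s).$$
For a large $L$ and a small $\eta>0$, we use the following nodes. There are at most $10dr$ of them.

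| Nodes | Positions | Indices |
|---|---|---|
| Upper anchors | $3+\eta q_j(s)/\tau$ | $j$ even, $-r\le j\le r$ |
| Lower anchors | $-1-\eta q_j(s)/(1-\tau)$ | $j$ odd, $-r\le j\le r$ |
| Guard pair | $\mu\pm\eta$ | |
| Cursor pairs | $\mu+\eta\,(c_a(s)\pm\frac1{8r})$ | $0\le a<r$ |
| Counters | $\mu+\eta\, i/(2r)$ | $1\le i\le r$ |
| Interval labels | $\mu+\eta L(s-j)$ | $1\le j\le r$ |
| Path labels | $\mu+\eta L\langle\phi_j,y\rangle/h$ | $1\le j\le 2dr$ |

The anchors take turns being the largest and smallest entries, so the threshold zigzags through the counters. The guards and cursors let the NCut objective recognize the intended cut. The labels record which crossing produced it.

### 4.3 Links and Attributes

The last step turns these vectors into data. It also makes the NCut objective enforce one linear equation of our choice.

**Lemma 2.** *Let $T$ be a finite set of points on the paths of Lemma 1. Let $\ell_1,\dots,\ell_N\in\mathbb R^p$ have norm at most 4, with $1\le N\le10dr$. Let the real numbers $w_i$ satisfy $\sum w_i=0$ and $\sum w_i\ell_i=0$. Suppose $r$ and $n/r$ are sufficiently large in terms of $d$ and $\Delta$.*

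*In either setting of Theorem 2, there are an $n\times p$ matrix $V$ and a partition of the nodes into classes with the following properties. Nodes in one class have identical rows of $V$. Each $\ell_i$ is the row of a designated two-node class $C_i$. Every other row $v$ satisfies $|\langle v,y(t)\rangle|\le1/2$ on $T$.*

*Call a nontrivial cut $S$ good if it splits no class and $\sum_{i:C_i\subseteq S}w_i=0$. Call it bad otherwise. For every $\varepsilon>0$, there are data such that each $t\in T$ has an admissible setting at which:*

1. *the eigenvector, suitably scaled, is within $\varepsilon$ of $Vy(t)$;*
2. *every good cut has smaller NCut than every bad cut.*

## 5. DISCUSSION

The closest work is [11], which supplies the metric, the threshold rule, and the proposal to search over $\alpha$. Similar weights appear in covariate-assisted [5] and multi-kernel [10] spectral clustering. Those papers concern recovery under statistical models. We know of no earlier tight count of the partitions that such weights can produce.

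Related counts exist for other algorithms. Parametric global minimum cuts are polynomially many for a fixed number of cost functions [1, 8], while parametric $s$–$t$ cuts can be exponentially many [6]. Bounds on how often an output changes also underlie methods for learning metric combinations in linkage clustering [2] and graph parameters in semi-supervised learning [3]. Theorem 1 follows this tradition and is a short application of the sign-pattern bound in [4]. The main contribution is the matching construction.

Several ingredients have precedents. The classical theory of symmetric determinantal curves [7] gives $\binom p2$ zeros for one eigenvector coordinate of a generic one-parameter family. That count includes complex parameters and all eigenvalue branches. Lemma 1 places quadratically many real zeros of a linear function on the extreme branch. The anchors use the familiar envelope of tangents to a parabola. Confining an eigenvector to a subspace by a large penalty is the idea behind the projection lemma of Kempe, Kitaev, and Regev [9].

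Part (b) may be surprising, because the similarity matrix of one binary attribute has rank at most two. When its two values have unequal frequencies, however, the attribute also changes the degrees unevenly. This diagonal effect alone drives the construction.

The examples are delicate. We do not bound the number of attributes in (a), or the link weights in (b), by a polynomial in $n$. The relevant ranges of $\alpha$ may be extremely narrow. Our results therefore limit worst-case guarantees for searching over $\alpha$. They do not decide whether the eigenvector-separation heuristic of [11] works on typical data.

## 6. CONCLUSIONS AND FUTURE WORK

For a fixed number $d$ of weights and data of unrestricted precision, the NCut rule has $\Theta(n^{2d+2})$ possible first bipartitions in the worst case. The order does not depend on the number of uniform thresholds. Sign rounding saves exactly one factor of $n$.

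The main remaining case is a simple link graph with polynomially many attributes. It would also be useful to count complete recursive clusterings, and to find the expected count under the random model of [11].

## 7. REFERENCES

[1] H. Aissi, A. R. Mahjoub, S. T. McCormick, and M. Queyranne. Strongly polynomial bounds for multiobjective and parametric global minimum cuts in graphs and hypergraphs. *Mathematical Programming*, 154, 2015.

[2] M.-F. Balcan, T. Dick, and M. Lang. Learning to link. In *ICLR*, 2020.

[3] M.-F. Balcan and D. Sharma. Data driven semi-supervised learning. In *NeurIPS*, 2021.

[4] S. Basu, R. Pollack, and M.-F. Roy. On the Betti numbers of sign conditions. *Proceedings of the AMS*, 133, 2005.

[5] N. Binkiewicz, J. Vogelstein, and K. Rohe. Covariate-assisted spectral clustering. *Biometrika*, 104, 2017.

[6] P. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming*, 26, 1983.

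[7] A. C. Dixon. Note on the reduction of a ternary quantic to a symmetrical determinant. *Proceedings of the Cambridge Philosophical Society*, 11, 1902.

[8] D. Karger. Enumerating parametric global minimum cuts by random interleaving. In *STOC*, 2016.

[9] J. Kempe, A. Kitaev, and O. Regev. The complexity of the local Hamiltonian problem. *SIAM Journal on Computing*, 35, 2006.

[10] Z. Lin, G. Pan, Z. Zhang, and Y. Zhou. Multi-kernel spectral clustering: Entrywise eigenvector perturbation bounds and exact recovery. arXiv:2608.08704, 2026.

[11] J. Neville, M. Adler, and D. Jensen. Spectral clustering with links and attributes. Technical report, University of Massachusetts Amherst, 2004.

[12] J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22, 2000.

## APPENDIX

## A. PROOF OF THEOREM 1

We use the following consequence of [4]. Let $Z\subseteq\mathbb R^{d+1}$ be a real algebraic set of dimension at most $d$, defined by polynomials of degree at most $e$. Then $n$ polynomials of degree at most $e$ realize at most
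$$\sum_{j=0}^d\binom nj4^j\,e(2e-1)^d$$
sign vectors on $Z$. For $e=2n$, this is $O(n^{2d+1})$.

Eliminate $\alpha_0$, and put $\Gamma(\alpha,\lambda)=D-W-\lambda D$. Its entries have degree at most two in $d+1$ variables. If an admissible setting exists, $\det\Gamma$ is not the zero polynomial. Its zero set $Z$ then has dimension at most $d$.

For each output bipartition, choose one admissible setting that produces it, with eigenpair $(\lambda,x)$. Choose a vector $z$ orthogonal to none of these finitely many eigenvectors. At each chosen point, $\Gamma$ is symmetric with a one-dimensional kernel, so $\operatorname{adj}\Gamma$ is a nonzero multiple of $xx^\top$. Hence
$$X=(\operatorname{adj}\Gamma)z$$
is a nonzero multiple of $x$ there. Its entries are polynomials of degree at most $2n$.

The signs of $X_1,\dots,X_n$ determine the sign-rule output up to two choices. This gives $O(n^{2d+1})$ outputs.

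Every threshold cut has the form $\{i:x_i\ge x_j\}$ for some node $j$. For fixed $j$, it is determined up to two choices by the signs of the $n$ polynomials $X_i-X_j$. Summing over $j$ gives $O(n^{2d+2})$. □

## B. PROOF OF THEOREM 2

We derive the theorem from the two lemmas, and then prove the lemmas. Take $r=\lfloor c'n\rfloor$, with $c'=c'(d,\Delta)$ small enough for Lemma 2.

**Test points.** For each path, each $0\le a<r$, and each $1\le i\le r$, choose a point on the path at which
$$c_a(s)=\frac{2i-1}{4r}.$$
This requires a value $s\in(a+\frac14,a+\frac34)$, which Lemma 1 provides. Let $T$ consist of these $r^{2d+2}$ points.

Choose $L$ so that every label lies strictly outside the guard interval at every point of $T$. Then choose $\eta$ small enough that all working vectors have norm at most 4 and, on $T$:

- all lower anchors lie below $-3/4$;
- all other working nodes lie above $3/4$;
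- every upper anchor lies above every working node that is not an upper anchor.

The additional nodes supplied by Lemma 2 have positions in $[-2/3,2/3]$, since $h\ge1-1/r\ge3/4$.

Consider the point indexed by a path, $a$, and $i$. Cursor pair $a$ lies strictly between the guards, and no other node has a position in its closed interval. For $a'\ne a$ we have $|c_{a'}(s)|>3/2$. Every other cursor pair therefore lies wholly above or wholly below the guards.

Since $q_j(s)=s^2-(s-j)^2$, the two extreme anchors have indices $a$ and $a+1$. The threshold with fraction $\tau$ is at position
$$\mu+\eta\Big(\max_{j\text{ even}}q_j(s)-\max_{j\text{ odd}}q_j(s)\Big)=\mu+\eta c_a(s).$$
This is the midpoint of cursor pair $a$.

**The linear equation.** Assign weights $w$ as follows.

- In each cursor pair, the upper node receives $1$ and the lower node receives $-1$.
- The upper guard receives $-(1+\gamma)$ and the lower guard receives $1+\gamma$.
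- The upper anchors share $\gamma$ equally, and the lower anchors share $-\gamma$ equally.
- All other nodes receive zero.

The weights sum to zero. Both sets of anchor indices are symmetric about zero. The difference $\Lambda$ between the mean upper and mean lower anchor positions is therefore independent of $s$, and it tends to 4 as $\eta\to0$. Thus
$$\sum_jw_j\ell_j=\big(\eta/4-2\eta(1+\gamma)+\gamma\Lambda\big)y^* .$$
This vanishes for $\gamma=7\eta/(4\Lambda-8\eta)$, which is positive for small $\eta$.

**The output.** Apply Lemma 2, taking $\varepsilon$ small enough to preserve all the strict comparisons above, including those with the threshold. Since $\mathcal F$ is symmetric, the argument below applies to either sign of the eigenvector.

Let $S$ be the upper side of a nontrivial threshold cut that splits no class. Let $f_+$ and $f_-$ be the fractions of upper and lower anchors in $S$. The total weight of $S$ is
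$$\#\{\text{cursor pairs separated}\}-(1+\gamma)\mathbf 1\{\text{guards separated}\}+\gamma(f_+-f_-).$$

The set $S$ contains the highest anchor and omits the lowest. It contains a lower anchor only if it contains all upper anchors. Hence $f_+>f_-$, and the weight is positive unless the guards are separated.

If the guards are separated, then $f_+-f_-=1$, and only cursor pair $a$ can be separated. The weight is zero if that pair is separated and $-1$ otherwise. So $S_\tau$ is the unique good threshold cut, and the algorithm returns it.

The anchors identify the upper side of this bipartition. The path labels then identify the path, the interval labels identify $a$, and the counters identify $i$. All $r^{2d+2}$ outputs are distinct.

**The sign rule.** Use instead the working vectors $y^*$, the $\phi_j$, and $g-jy^*$ for $1\le j\le r$, scaled to have norm at most 4. Take $w=0$. On each path, choose points with $s=a+1/2$ for $0\le a<r$. These $r^{2d+1}$ points give distinct sign vectors with no zero entries, and $\langle y^*,y\rangle$ is always positive. Lemma 2, with small $\varepsilon$, gives that many distinct bipartitions. □

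### B.1 Proof of Lemma 1

**The matrices.** Let $B(t_1)$ be the adjacency matrix of a path on $r$ vertices, with $t_1>0$ added to its last diagonal entry. By Perron–Frobenius, its largest eigenvalue $\lambda$ is positive, simple, and strictly increasing in $t_1$. Let $b(t_1)$ be its positive unit eigenvector.

Define polynomials by $P_{-1}=0$, $P_0=1$, and $P_{j+1}=\lambda P_j-P_{j-1}$. Each $P_j$ with $j\ge0$ is monic of degree $j$, and consecutive ones are coprime. The eigenvector equations give
$$b\propto(P_0(\lambda),\dots,P_{r-1}(\lambda)),\qquad P_r(\lambda)=t_1P_{r-1}(\lambda).$$

Add coordinates $(k,j)$ for $0\le k\le d$ and $1\le j\le r+1$. Writing $t_0=t_1$, let
$$M(t)=\begin{pmatrix}B(t_1)&\delta C\\ \delta C^\top&-\operatorname{diag}(t_k+j)\end{pmatrix}.$$
The columns of $C$ are $C_{kj}=e_1$ for $k\ge1$. The columns $C_{0j}$ are chosen below.

Put $u_k=\lambda+t_k$, and let $\delta\to0$. Uniformly on compact subsets of $(0,\infty)^d$, the largest eigenvalue is eventually simple and its unit eigenvector $y$ tends to $(b,0)$. Row $(k,j)$ of the eigenvector equation gives
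$$y_{kj}/\delta\longrightarrow\frac{\langle C_{kj},b\rangle}{u_k+j}.\tag{1}$$

Set $y^*=(b(1),0)$. Restrict $t_1$ to an interval starting at 1, short enough that $\|b-b(1)\|\le1/(2r)$ and that $u_1$ ranges over an interval $\mathcal I$ of length less than 1. Every $u\in\mathcal I^d$ determines a positive parameter vector, through $t_k=t_1+u_k-u_1$. Divide $\mathcal I$ into $r^2$ cells with endpoints $\xi_0<\dots<\xi_{r^2}$.

**Oscillation.** Define $g$ by $\langle g,y\rangle=\delta^{-1}\sum_jy_{0j}$. Up to a common positive factor, $\langle C_{0j},b\rangle$ is an arbitrary polynomial $f_j(\lambda)$ of degree less than $r$. Also,
$$u_1+j=\frac{E_j(\lambda)}{P_{r-1}(\lambda)},\qquad E_j=P_r+(\lambda+j)P_{r-1}.$$

The $E_j$ have degree $r$. They are pairwise coprime, because a common root of two of them would be a root of both $P_{r-1}$ and $P_r$. By partial fractions, $\sum_jf_j/E_j$ can be made equal to $F/\prod_jE_j$ for any polynomial $F$ of degree less than $r(r+1)$.

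By (1), the limit of $s$ is therefore $F(\lambda)$ times a fixed positive function. Choose $F$ by interpolation so that this limit alternates between $-1$ and $r+1$ at the $r^2+1$ cell endpoints. Each open cell then contains a closed interval with limiting value below 0 at one end and above $r$ at the other.

**Labels.** Fix $k\ge1$. By (1) and partial fractions, linear combinations of the $y_{kj}/\delta$ converge to a positive function times any prescribed polynomial in $u_k$ of degree at most $r$. Choose $2r$ vectors $\phi$ corresponding to
$$u_k-\xi_{ar}\quad(0\le a<r),\qquad \prod_{a=0}^{r-1}(u_k-\xi_{ar+i})\quad(0\le i<r).$$
None of these polynomials vanishes inside a cell. The signs of the first family locate $u_k$ in a block of $r$ consecutive cells. Given the block, the signs of the second family identify the cell.

**Paths.** Choose one cell for each of $u_1,\dots,u_d$. Let $u_1$ traverse the closed interval selected inside its cell, and hold the other $u_k$ at their cell midpoints. This gives $r^{2d}$ compact paths. For small $\delta$, uniform convergence gives properties 1 and 3, and the intermediate value theorem gives property 2. □

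### B.2 Nearly Uniform Similarities

Let $J$ be the all-ones matrix. For a nontrivial cut $S$, let $u_S$ be the unit vector proportional to $\mathbf 1_S-(|S|/n)\mathbf 1$.

**Lemma 3.** *Let $W=aJ+bI+\rho Y$ be symmetric and nonnegative for small $\rho>0$, where $a>0$ and $an+b>0$. Put*
$$\nu=\frac b{an+b},\qquad \widehat Y=Y-\nu\operatorname{diag}(Y\mathbf 1).$$
*Suppose the quadratic form $\widehat Y$ on $\mathbf 1^\perp$ has a simple largest eigenvalue, with eigenvector $x$. As $\rho\to0$, the second NCut eigenvalue is eventually simple, its eigenvector tends to $x$ up to scale, and*
$$\mathrm{NCut}(S)=1-\nu-\frac{\rho\,u_S^\top\widehat Yu_S}{an+b}+O(\rho^2).$$

PROOF. We have $W-\nu D=aJ+\rho\widehat Y$. A unit vector $v$ with $v^\top D\mathbf 1=0$ satisfies $v^\top\mathbf 1=O(\rho)$. Let $\bar v$ be its normalized projection onto $\mathbf 1^\perp$. Uniformly in $v$,
$$\frac{v^\top(D-W)v}{v^\top Dv}=1-\nu-\frac{\rho\,\bar v^\top\widehat Y\bar v}{an+b}+O(\rho^2).$$
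The nontrivial eigenvalues are the min–max values of this quotient, and $1-\nu>0$. This gives simplicity and convergence of the minimizer. Finally, $\mathrm{NCut}(S)$ equals the quotient when $v\in\operatorname{span}(\mathbf 1,\mathbf 1_S)$ and $v^\top D\mathbf 1=0$ [12]. □

### B.3 Proof of Lemma 2

**Step 1: The rows of $V$.** Put $\sigma^2=40(d+1)N$. Multiply all the $M_k$ by a common positive number so that $\sigma^2\|M_k\|\le1$. This changes no eigenvector.

Start with two copies of each $\ell_i$ and $16N$ copies of $-\sum_i\ell_i/(8N)$. The latter vector has norm at most $1/2$. These *initial rows* sum to zero, and the sum $G_0$ of their outer products satisfies $\|G_0\|\le36N$.

For a matrix $0\preceq G\preceq\sigma^2I$, define a *frame for $G$* as follows. Let $N'=\max(p,4\sigma^2)$. Choose an isometry $O:\mathbb R^p\to\mathbb R^{N'}$ that sends $G^{1/2}y^*$ to a constant vector. Each row $v$ of $OG^{1/2}$ satisfies
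$$|\langle v,y(t)\rangle|\le\sigma/\sqrt{N'}+\sigma/r\le1$$
for large $r$. Replace each such row by the four rows $v/2,v/2,-v/2,-v/2$. The resulting $O(r)$ rows sum to zero, their outer products sum to $G$, and they obey the required bound of $1/2$.

*Setting (a).* Greedy selection gives an induced matching with at least $n/(4\Delta)$ edges. Place each initial row on its own matching edge, opposite a zero row. Add frames for
$$G_\pm=\tfrac12(\sigma^2I-G_0\pm\sigma^2M_0),$$
both of which lie between $0$ and $\sigma^2I$. Each quadruple of rows occupies two matching edges. Pair equal signs for $G_+$ and opposite signs for $G_-$. Give all remaining nodes zero rows. Since the matching is induced,
$$V^\top AV=G_+-G_-=\sigma^2M_0.$$

*Setting (b).* For each $\pi\in\{\pm1\}^d$, add a frame for
$$G_\pi=2^{-d}\Big(\sigma^2I-G_0+\sum_{k=1}^d\pi_k(\sigma^2M_k-G_0)\Big).$$
This matrix lies between $0$ and $\sigma^2I$, because $36(d+1)N+d<\sigma^2$. Give the nodes of this frame the attribute vector $\pi$. Pad with zero rows. Give the initial rows and the padding the attribute vector $(1,\dots,1)$.

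Let $\chi_k\in\{\pm1\}^n$ be attribute $k$. For large $n/r$, the padding ensures that $n_k=\mathbf 1^\top\chi_k>0$. By construction, $V^\top\chi_k=0$ and
$$V^\top\operatorname{diag}(\chi_k)V=G_0+\sum_\pi\pi_kG_\pi=\sigma^2M_k.$$

In both settings, $V^\top\mathbf 1=0$ and $\bar V=V/\sigma$ has orthonormal columns. Let $U$ be their span. The two copies of $\ell_i$ form the class $C_i$. Group all other nodes by equality of rows. Every class has at least two nodes.

**Step 2: The penalty.** Define $\bar w\in\mathbb R^n$ to be $w_i/2$ on $C_i$ and zero elsewhere. It is orthogonal to $U$ and to $\mathbf 1$.

For each class $C$, let $\Pi_C$ be the orthogonal projection onto the zero-sum vectors supported on $C$. Put
$$Q_0=\bar w\bar w^\top+\sum_C\Pi_C.$$
A cut is good exactly when $u_S^\top Q_0u_S=0$. Let $2\zeta>0$ be the minimum of this quantity over the finitely many bad cuts.

Let $\Pi$ be the orthogonal projection onto $(U+\mathbb R\mathbf 1)^\perp$, and set $Q=Q_0+\zeta\Pi$. Its kernel is $U+\mathbb R\mathbf 1$, and
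$$u_S^\top Qu_S\le\zeta\ \text{ for good }S,\qquad u_S^\top Qu_S\ge2\zeta\ \text{ for bad }S.\tag{2}$$

For large $\kappa$ and $0\le k\le d$, set
$$Z_k=\bar VM_k\bar V^\top-\kappa Q-\sum_C\beta_{kC}\Pi_C .$$
The diagonal of the first two terms is constant on each class. The diagonal of $\Pi_C$ is a positive constant on $C$ and zero elsewhere. We can therefore choose $\beta_{kC}\ge0$ so that $Z_k$ has constant diagonal. Also, $Z_k\mathbf 1=0$.

Symmetry and these two conditions define a rational subspace. After a perturbation of norm at most $1/\kappa$ within that subspace, we may assume $Z_k$ is rational. Let $Z_k^\circ$ be $Z_k$ with its constant diagonal removed.

**Step 3: The data.** Let $\rho>0$ be a small rational number.

*Setting (a).* For $k\ge1$, the matrix $I+\rho Z_k^\circ$ is a rational convex combination of $I$ and the matrices $I\pm(e_ie_j^\top+e_je_i^\top)$ with $i<j$. These are the averages of $\chi\chi^\top$ over all $\chi\in\{\pm1\}^n$ and over those with $\chi_i=\pm\chi_j$, respectively. A binary attribute $\chi$ has agreement matrix $(J+\chi\chi^\top)/2$. Hence a finite list of binary attributes gives
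$$2K_k=J+I+\rho Z_k^\circ .$$

For $t\in T$, take $\alpha$ proportional to $(\rho,2t_1,\dots,2t_d)$. Then
$$W\propto\Big(\sum_kt_k\Big)(J+I)+\rho Y,\qquad Y=A+\sum_kt_kZ_k^\circ .$$
Since $Y$ has constant row sums, $\widehat Y$ differs from $A+\sum_kt_kZ_k$ by a multiple of $I$.

*Setting (b).* Let $A$ be a positive multiple of $J-I+\rho Z_0^\circ$ with integer entries. Its diagonal is zero and its other entries are positive. For $t\in T$, choose $\alpha$ so that
$$W\propto J-I+\rho Y,\qquad Y=Z_0^\circ+\sum_k\frac{2(n-1)t_k}{n_k}K_k .$$
Here $\nu=-1/(n-1)$. We have $\bar V^\top K_k\bar V=0$ and $K_k\mathbf 1=(n\mathbf 1+n_k\chi_k)/2$. The $k$th summand therefore contributes $t_kM_k$, plus a multiple of $I$, to $\bar V^\top\widehat Y\bar V$.

**Step 4: The limits.** Fix $t\in T$. In both settings, after discarding a multiple of $I$, the form $\widehat Y$ on $\mathbf 1^\perp$ can be written as $R-H$. As $\kappa\to\infty$, the form $R$ converges and $\bar V^\top R\bar V\to M(t)$. The form $H$ is a fixed positive multiple of $\kappa Q$ plus a nonnegative combination of the $\Pi_C$.

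Since $H$ vanishes on $U$, the two largest eigenvalues of $R-H$ are at least those of $M(t)$, up to $o(1)$. The corresponding unit eigenvectors $x$ therefore have bounded $x^\top Hx$, so their distance from $U$ tends to zero.

Multiplying their eigenvector equations by $\bar V^\top$ removes $H$. Any subsequential limits of the two vectors $\bar V^\top x$ are thus orthonormal eigenvectors of $M(t)$. The first has the largest eigenvalue, so it is $\pm y(t)$. The second then has a strictly smaller eigenvalue. For large $\kappa$, the largest eigenvalue of $\widehat Y$ on $\mathbf 1^\perp$ is consequently simple, and its eigenvector is as close to $\pm\bar Vy(t)$ as desired.

Every $\Pi_C$ annihilates $u_S$ when $S$ is good. By (2), for large $\kappa$, each good cut has strictly larger $u_S^\top\widehat Yu_S$ than each bad cut.

Fix one $\kappa$ that works for all $t$ in the finite set $T$. Then take $\rho$ small and apply Lemma 3. This gives admissibility and both conclusions of the lemma. □
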